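# First-Order Optimal Stopping Rules for Contextual Learning with Many Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A stopping rule for contextual learning has to certify an entire policy. Ding, Zhao, Gao and Dong (2026) do this under unknown variances and adaptive sampling by dividing the error probability $\alpha$ among $m$ contexts and $k-1$ challengers. We prove both of their precision guarantees, under the same assumptions, for rules that verify a context against a boundary from which both factors are absent. For sampling streams with stable proportions, we then determine the smallest attainable expected sample size, including its constant, and show that our rules attain it. This holds at zero tolerance for any growth rate of $m$, and in several regimes of positive tolerance. For example, take $m=\alpha^{-\gamma}$ identical contexts with small gaps, zero tolerance and the context-wise criterion. The optimal cost per context is $1+2\sqrt{\gamma(1-\gamma)}$ times the single-context cost when $\gamma\le1$, and equals the single-context cost when $\gamma\ge1$. The earlier rule pays a factor of at least $(1+\sqrt\gamma)^2$.

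*Key words:* contextual learning, stopping rules, unknown variances, selective inference, asymptotic optimality

## 1 Introduction

A firm that personalizes its decisions must learn one of $k$ actions for each of $m$ types of customer. Its observations may come from logs, from a simulator or from a live experiment. In each case it must decide when the learned policy is reliable enough to deploy.

Ding et al. (2026), henceforth DZGD, study this question for Gaussian outcomes with unknown variances. They consider a context-wise criterion $\mathcal P_{\rm I}$ and an aggregate criterion $\mathcal P_{\rm II}$. Their Theorem 1 calibrates pairwise generalized likelihood ratio (GLR) tests in a context $x$ of probability $p(x)$ at the respective levels

$$\frac{\alpha}{(k-1)\,m\,p(x)}\qquad\text{and}\qquad\frac{\alpha}{(k-1)\,m},\tag{1}$$

before a correction for repeated monitoring. Their Appendix A argues that GLR tests cannot control the $\mathcal P_{\rm I}$ error jointly across contexts. Separate control has two costs when $m$ is large: each boundary is high, and the rule waits for the least lucky context.

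Joint control is possible because a wrong leader rarely leads by much. Conditionally on the selected policy, each wrongly decided context is likely to look doubtful, independently of the others. A policy with few doubtful contexts can therefore be certified without a union bound.

This paper makes three contributions.

First, we replace (1) by verification levels of order $\min\{1,\alpha/p(x)\}$ and at least of order $\alpha$, respectively. Some contexts may also remain undecided. The guarantees hold in finite samples, for every tolerance and every sampling mechanism (Theorem 1). The factor $m(k-1)$ can be removed in the linear setting too (Theorem 2).

Second, we show that the new rules have the smallest expected sample size to first order, in the regimes listed in Section 6 (Theorems 3 and 4). The lower bound applies to every valid stopping rule.

Third, we show that the rules of DZGD can exceed this optimum by an arbitrarily large factor under either criterion (Proposition 1).

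## 2 Literature Review

**Contextual bandits and contextual ranking and selection.** Shen et al. (2021) give two-stage procedures for the context-wise criterion. Simchi-Levi et al. (2024) control its error jointly across contexts when variances are known. For the aggregate criterion, Li et al. (2022) prove instance-dependent bounds. Their upper bound contains the logarithm of the number of policies, here $m\log k$, and their lower bound does not. Molitor (2026) treats anytime-valid policy identification with bounded rewards. We know of no earlier result that identifies the optimal constant when $\log m$ is comparable to, or larger than, $\log(1/\alpha)$.

**Sequential stopping via GLR tests.** For a fixed instance and $\alpha\to0$, GLR stopping is first-order optimal (Garivier and Kaufmann 2016, Kaufmann and Koolen 2021). Jourdan et al. (2023) extend this to unknown variances, and we use their statistic with a degrees-of-freedom correction. Our optimal sample size involves the error exponent of Hoeffding (1965). Its lower bound uses the second-moment method of sparse detection (Ingster and Suslina 2003).

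**Selective inference.** That an observed winner can be verified without a multiplicity correction goes back to Gutmann and Maymin (1987); see also Hung and Fithian (2019). Sood (2025) treats Gaussian vectors with any known covariance. Our Lemma 2 is a version of this fact that allows estimated variances, proved by the conditioning of Lee et al. (2016). Our aggregation over contexts is related to intersection–union tests (Berger 1982) and partial conjunction tests (Benjamini and Heller 2008).

Section 3 states the problem. Sections 4 and 5 construct the rules, Section 6 establishes optimality, and Section 7 concludes. All proofs are in the Appendix.

## 3 Problem Formulation

There are $m$ contexts with known probabilities $p(x)>0$. Each has between $2$ and $k$ feasible actions. At stage $t$, a pair $(X_t,A_t)$ is chosen using the past and external randomness, and an outcome $Y_t$ is observed. Let $\mathcal F_t$ denote the history.

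**ASSUMPTION 1.** Given the past and $(X_t,A_t)=(x,a)$, the outcome $Y_t$ has law $\mathcal N(y(x,a),\sigma^2(x,a))$. The means and the positive variances are unknown.

We use the standard equivalent model in which each pair has its own independent stack of i.i.d. outcomes, revealed in order (Lattimore and Szepesvári 2020, Section 4.6). Given $\mathcal F_t$, the unrevealed entries remain independent with their original laws.

Let $N_t(x,a)$ be the sample counts and $\hat\pi_t$ the policy that maximizes the sample means. Fix an optimal policy $\pi^*$, and write $\Delta(x,a)=y(x,\pi^*(x))-y(x,a)$. For a tolerance $\delta\ge0$, define

$$\ell_{\rm I}(\pi)=\sum_xp(x)\mathbf 1\{\Delta(x,\pi(x))>\delta\},\qquad \ell_{\rm II}(\pi)=\mathbf 1\Big\{\sum_xp(x)\Delta(x,\pi(x))>\delta\Big\}.$$

As in DZGD, a stopping rule is a stopping time $\tau$ at which $\hat\pi_\tau$ is defined and reported. It is *valid* for $\mathcal P_i$, $i\in\{{\rm I},{\rm II}\}$, if

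$$\mathbb E[\ell_i(\hat\pi_\tau);\ \tau<\infty]\le\alpha\quad\text{on every instance.}$$

For a finite $\tau$, this is their guarantee $\mathcal P_i\ge1-\alpha$.

## 4 Stopping Rules under the Unstructured Setting

An adaptive sampler could keep sampling each context until it looks decided. We prevent this from biasing the test by fixing sample sizes before the tested observations are seen.

A *look* $j=1,2,\dots$ consists of a deterministic stage $u_j$ and $\mathcal F_{u_j}$-measurable integers $n_j(x,a)\ge2$. Its *block* consists of the next $n_j(x,a)$ entries of each stack. The look is completed at the stage $t_j\le\infty$ at which the whole block has been revealed. Looks may overlap, and they place no restriction on the sampler. Look $j$ receives the budget $\alpha_j=\alpha/(j(j+1))$.

Validity holds for any sequence of looks. For optimality we use

$$s_j=e^{\sqrt j},\qquad u_j=m\lceil\sqrt{s_j}\rceil,\qquad n_j(x,a)=\max\big\{2,\lceil ms_jN_{u_j}(x,a)/u_j\rceil\big\}.\tag{2}$$

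Fix a look and a context $x$. For action $a$, let $\hat y_a$ be the block mean, $\hat v_a$ the block sample variance divided by $n_j(x,a)$, and $\kappa_a=n_j(x,a)-1$. The evidence that $a$ is not worse than $a'$ by $\eta$ is

$$Z_{a,a'}(x,\eta)=\min_{\mu_a\le\mu_{a'}-\eta}\ \sum_{c\in\{a,a'\}}\frac{\kappa_c}2\log\Big(1+\frac{(\hat y_c-\mu_c)^2}{\kappa_c\hat v_c}\Big).\tag{3}$$

For $q\in(0,1)$, let $\varphi(q)>0$ solve $(1+\varphi)e^{-\varphi}=q$. As $q\to0$, we have $\varphi(q)=\log(1/q)+O(\log\log(1/q))$.

Let $\tilde\pi_j$ be the policy that maximizes the block means. We use three notions.

- Context $x$ *passes at level $q$* if $Z_{\tilde\pi_j(x),a}(x,0)>\varphi(q)$ for all $a\ne\tilde\pi_j(x)$.
- It is *verified at level $q$* if it passes and $\tilde\pi_j(x)=\hat\pi_{t_j}(x)$.
- Its *regret bound at level $q$*, denoted $r_j(x)$, is the infimum of the $\eta\ge0$ such that $Z_{a,a'}(x,\eta)>\varphi(q/(k-1))$ for all $a\in\{\tilde\pi_j(x),\hat\pi_{t_j}(x)\}$ and $a'\ne a$.

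The regret bound follows the certified slack of DZGD. It serves as a fallback for contexts, such as ties, that cannot be verified.

### 4.1 Measure $\mathcal P_{\rm I}$

At look $j$, compute regret bounds at level $\alpha_j/8$ and verify context $x$ at level

$$q_j^{\rm I}(x)=\min\Big\{\frac14,\ \frac{\alpha_j}{32\,p(x)}\Big\}.$$

The rule $\tau^{\rm I}$ stops at the earliest $t_j$ at which

$$\sum_{x\text{ not verified}}p(x)\mathbf 1\{r_j(x)>\delta\}\le\alpha/8.\tag{4}$$

A context of small probability is thus tested at the constant level $1/4$, and contexts of total mass $\alpha/8$ may be left undecided.

### 4.2 Measure $\mathcal P_{\rm II}$

At look $j$, compute regret bounds at level $\alpha_j/(2m)$ and verify context $x$ at level

$$q_j^{\rm II}(x)=\tfrac14(\alpha_j/4)^{\min\{1,\,4p(x)r_j(x)/\delta\}},$$

where the exponent is $1$ if $\delta=0$. This level is at least $\alpha_j/16$. The rule $\tau^{\rm II}$ stops at the earliest $t_j$ at which

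$$\sum_{x\text{ not verified}}p(x)r_j(x)\le\delta/2\qquad\text{or}\qquad\sum_xp(x)r_j(x)\le\delta.\tag{5}$$

### 4.3 Calibration of GLR Boundaries

The first lemma handles the unknown variances. The second handles the selection of the leader.

**LEMMA 1.** *If $T_1,T_2$ are independent Student variables with $\kappa_1,\kappa_2$ degrees of freedom, then $\sum_{c=1}^2\frac{\kappa_c}2\log(1+T_c^2/\kappa_c)$ exceeds $\varphi(q)$ with probability at most $q$.*

**LEMMA 2.** *Let $G_0,\dots,G_l$ be jointly Gaussian with unit variances, with $\mathbb EG_0\le0$ and $\mathbb P(G_i>0\ \forall i)>0$. Let $z_0,\dots,z_l\ge0$ be random thresholds independent of $(G_i)$, and let $\xi$ be an independent standard normal. Then*

$$\mathbb P(G_i>z_i\ \forall i\mid G_i>0\ \forall i)\le\max_i\mathbb P(|\xi|>z_i).$$

Together they give the property on which both rules rest.

**LEMMA 3.** *Conditionally on $\mathcal F_{u_j}$ and $\tilde\pi_j$, the blocks of different contexts are independent. Under this conditioning, each context with $\Delta(x,\tilde\pi_j(x))>0$ passes at level $q$ with probability at most $q$.*

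**THEOREM 1.** *Under Assumption 1, let $\alpha\in(0,1)$ and $\delta\ge0$. For every sampling mechanism and every sequence of looks, $\tau^{\rm I}$ is valid for $\mathcal P_{\rm I}$ and $\tau^{\rm II}$ is valid for $\mathcal P_{\rm II}$.*

**REMARK 1.** The minimum of two rules that are valid at level $\alpha/2$ is valid at level $\alpha$. Our rules can therefore be run beside any other valid rule. This is useful when the sampler abandons some pairs and the looks are slow to complete.

## 5 Stopping Rules under the Structured Linear Setting

Suppose that $y(x,a)=\mathbf f(x)^{\rm T}\boldsymbol\beta(a)$ with known nonzero $\mathbf f(x)\in\mathbb R^d$, and that the variance depends only on $a$. Both $\hat\pi_t$ and $\tilde\pi_j$ now maximize least-squares predictions.

Block sizes may be zero, provided that for every action the matrix $M_a=\sum_xn_j(x,a)\mathbf f(x)\mathbf f(x)^{\rm T}$ is invertible and $\kappa_a=\sum_xn_j(x,a)-d\ge1$. In (3), use the block prediction as $\hat y_a$ and put $\hat v_a=S_a^2\,\mathbf f(x)^{\rm T}M_a^{-1}\mathbf f(x)$, where $S_a^2$ is the block residual variance.

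**THEOREM 2.** *Stop at the earliest $t_j$ at which every context is verified at level $\alpha_j$. Under any sampling mechanism, the probability of stopping with a suboptimal policy is at most $\alpha$. The rule is therefore valid for both measures and all $\delta\ge0$.*

The boundary $\varphi(\alpha_j)$ does not depend on $m$, $k$ or $d$. We make no optimality claim in this setting.

## 6 Expected Sample Sizes

We return to the unstructured setting and consider a sequence of problems. The quantities $\alpha$, $\delta$, $m$, $p$, the instance and the sampling mechanism may all vary along it. The following assumptions hold with a fixed constant $B$.

**ASSUMPTION 2.** We have $k\le B$. Each context has a unique best action, and all variances and nonzero gaps lie in $[1/B,B]$.

**ASSUMPTION 3.** There are rates $\lambda(x,a)\in[1/B,B]$ and a fixed function $\epsilon_0(s)\to0$ as $s\to\infty$ such that, almost surely, $|N_t(x,a)-\lambda(x,a)t/m|\le\epsilon_0(t/m)\,t/m$ for all $t,x,a$.

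Cyclic equal allocation satisfies Assumption 3. The rules know neither $B$ nor $\lambda$.

Let $\nu_x$ denote the true means and variances in context $x$. For another such vector $Q=(\mu_a,v_a)_a$, and with $a^*=\pi^*(x)$, put

$$K_x(Q)=\sum_a\lambda(x,a)\,{\rm KL}\big(\mathcal N(\mu_a,v_a)\,\|\,\mathcal N(y(x,a),\sigma^2(x,a))\big),$$

$$D_x(Q)=\min_{a\ne a^*}\ \min_{\mu'_{a^*}\le\mu'_a}\ \sum_{c\in\{a,a^*\}}\frac{\lambda(x,c)}2\log\Big(1+\frac{(\mu_c-\mu'_c)^2}{v_c}\Big),$$

$$e_x(\beta)=\min\{K_x(Q):D_x(Q)\le\beta\},\qquad D_x^*=D_x(\nu_x).$$

Informally, $\exp\{-ne_x(b/n)\}$ is the probability that context $x$ still lacks evidence $b$ at stage $mn$. Given weights $\omega_x$ and evidence requirements $b_x$, define

$$\Psi(n)=\sum_x\omega_x\exp\{-n\,e_x(b_x/n)\},\qquad n^*=\inf\{n>0:\Psi(n)<1\}.\tag{6}$$

We consider three regimes. Regimes A and B include $\delta=0$ with arbitrary $m$ and $p$.

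| Regime | Measure | Condition | $\omega_x$ | $b_x$ |
|---|---|---|---|---|
| A | $\mathcal P_{\rm I}$ | $\delta\to0$; or $\max_xp(x)\le\alpha$ and $\delta$ is below every nonzero gap | $\min\{1,p(x)/\alpha\}$ | $\log^+(p(x)/\alpha)$ |
| B | $\mathcal P_{\rm II}$ | $\delta/\min_xp(x)\to0$ | $1$ | $\log(1/\alpha)$ |
| C | $\mathcal P_{\rm II}$ | $\max_xp(x)/\delta\to0$ and $\log(m/\alpha)=O(\log(1/\delta))$ | $p(x)/\delta$ | $0$ |

**THEOREM 3.** *Suppose that Assumptions 1–3 hold and $n^*\to\infty$. In each regime, the corresponding rule of Section 4, with the looks (2), satisfies*

$$\mathbb E\tau\le(1+o(1))\,mn^*.$$

*The bounds of regimes A and B hold without the conditions in the table.*

**THEOREM 4.** *Suppose that Assumptions 1–3 hold and $n^*\to\infty$. In each regime, every valid stopping rule satisfies, for every $\epsilon>0$,*

$$\mathbb P\big(\tau\le(1-\epsilon)mn^*\big)\le\alpha+o(1).$$

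*Hence $\mathbb E\tau\ge(1-\alpha-o(1))\,mn^*$, and our rules are first-order optimal as $\alpha\to0$.*

For a fixed instance and $\delta=0$, formula (6) gives the classical $n^*\sim\log(1/\alpha)/\min_xD_x^*$. With many contexts the answer changes.

To illustrate, take $m=\lceil\alpha^{-\gamma}\rceil$ equally likely copies of one fixed context, with identical rates and $\gamma>0$. Drop the subscript $x$. For $u\ge0$ and $v>0$, let $h(u,v)$ be the unique solution $s$ of $s\,e(u/s)=v$.

**PROPOSITION 1.** *As $\alpha\to0$, the ratio $\mathbb E\tau/(m\log(1/\alpha))$ behaves as follows.*

| Case | Limit for our rule (optimal) | Lower bound on the $\liminf$ for DZGD |
|---|---|---|
| $\mathcal P_{\rm I}$, $\delta=0$, $\gamma<1$ | $h(1-\gamma,\gamma)$ | $h(1,\gamma)$ |
| $\mathcal P_{\rm I}$, $\delta=0$, $\gamma\ge1$ | $1/e(0)$ | $h(1,\gamma)\ge\gamma/e(0)$ |
| $\mathcal P_{\rm II}$, $\delta=0$ | $h(1,\gamma)$ | $h(1+\gamma,\gamma)$ |
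| $\mathcal P_{\rm II}$, $\delta=\alpha^\theta$, $0<\theta<\gamma$ | $\theta/e(0)$ | $(1+\gamma)/e(0)$ |

*If the gaps are then scaled to zero, $e(0)h(u,v)\to(\sqrt u+\sqrt v)^2$.*

The second and fourth rows show unbounded savings as $\gamma$ grows. For small gaps, the optimal cost per context under $\mathcal P_{\rm I}$ is not monotone in $m$. It doubles at $m=\alpha^{-1/2}$ and returns to the single-context cost at $m=1/\alpha$, where the DZGD rule costs at least four times as much. Moreover, $e(0)$ is the known-variance rate, by (7) below. Unknown variances therefore have no first-order cost in the second row.

## 7 Conclusions

Both precision guarantees can be obtained without dividing the verification budget among contexts or challengers. The resulting rules attain the optimal first-order sample size $mn^*$ in regimes A–C.

Validity is general, but optimality is proved only under Assumptions 2 and 3. It does not cover near-ties, a fixed positive tolerance under $\mathcal P_{\rm I}$ when some $p(x)$ exceeds $\alpha$, or $\mathcal P_{\rm II}$ outside regimes B and C. The numerical constants are not optimized, and we claim no gain on small problems.

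## Appendix: Proofs of Theoretical Claims

### A.1 Proofs of Lemmas 1–3

**Lemma 1.** With independent chi-square variables,

$$(1+T^2/\kappa)^{-1}=\frac{\chi^2_\kappa}{\chi^2_\kappa+\chi^2_1}.$$

This stochastically dominates $\chi^2_\kappa/(\chi^2_\kappa+\chi^2_2)\sim{\rm Beta}(\kappa/2,1)$, whose $(\kappa/2)$-th power is uniform. Each summand is therefore dominated by a unit exponential. The sum of two independent unit exponentials has tail $(1+z)e^{-z}$. ∎

**Lemma 2.** Write $G_i=\rho_iG_0+R_i$, where $\rho_i\in[-1,1]$ is the correlation and $R=(R_i)$ is independent of $G_0$. Given $R$, the event $\{G_i>0\ \forall i\}$ is either empty or of the form $\{g<G_0<g'\}$, with

$$g=\max_{i:\rho_i>0}(-R_i/\rho_i).$$

We have $g\ge0$ because $R_0=0$. Let $I=I(R)$ attain the maximum. On the event, $G_I=\rho_I(G_0-g)\le G_0-g$.

The conditional density of $G_0-g$ at $u>0$ is proportional to the half-normal density times

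$$e^{-(g-\mathbb EG_0)u}\mathbf 1\{u<g'-g\}.$$

This factor is nonincreasing, so $G_0-g$ is stochastically dominated by $|\xi|$. The thresholds are independent of everything conditioned on. Hence $G_I>z_I$ has conditional probability at most $\max_i\mathbb P(|\xi|>z_i)$. Averaging over $R$ finishes the proof. ∎

**Lemma 3.** Given $\mathcal F_{u_j}$, the block consists of independent Gaussian samples of fixed sizes, whether or not it is ever revealed. The event $\{\tilde\pi_j=\pi\}$ is a product over contexts, so conditioning on it preserves their independence.

Suppose that $a=\pi(x)$ is suboptimal. For $a'\ne a$, let $G_{a'}$ be $\hat y_a-\hat y_{a'}$ divided by its true standard deviation. Then $\mathbb EG_{\pi^*(x)}<0$. Almost surely, $a$ leads exactly when all the $G_{a'}$ are positive.

For fixed sample variances, $Z_{a,a'}(x,0)$ is a continuous nondecreasing function of $G_{a'}$ that vanishes on $(-\infty,0]$. Thus

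$$Z_{a,a'}(x,0)>\varphi(q)\iff G_{a'}>z_{a'}$$

for a threshold $z_{a'}$ whose only random arguments are the sample variances. These are independent of the sample means.

By symmetry, $Z_{a',a}(x,0)>\varphi(q)$ exactly when $G_{a'}<-z_{a'}$. So $\mathbb P(|\xi|>z_{a'})$ is the probability that one of the two statistics exceeds $\varphi(q)$ when the two true means are equal. In that case the true means are feasible in (3), and both statistics are bounded by the sum in Lemma 1. The probability is therefore at most $q$, and Lemma 2 applies. ∎

### A.2 Proof of Theorem 1

Say that a regret bound at level $q$ *fails* if

$$Z_{a,\pi^*(x)}(x,\Delta(x,a))>\varphi(q/(k-1))\quad\text{for some }a\ne\pi^*(x).$$

The true means are feasible in (3), so Lemma 1 bounds the failure probability by $q$. Since $Z$ is nondecreasing in $\eta$, a bound that does not fail is at least the regret of both $\tilde\pi_j(x)$ and $\hat\pi_{t_j}(x)$.

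**Measure $\mathcal P_{\rm I}$.** Let $F$ be the $p$-mass of the contexts whose bound fails at some look. Then $\mathbb EF\le\alpha/8$. Put $U=F+\alpha/8$.

Let $W_j=\ell_{\rm I}(\tilde\pi_j)$. Let $V_j$ be the mass of those contexts counted in $W_j$ that pass at level $q_j^{\rm I}(x)$.

Suppose that the rule stops through look $j$. By (4), the unverified contexts in which either leader has regret above $\delta$ have mass at most $U$. In verified contexts the two leaders agree. Therefore

$$W_j\le V_j+U,\qquad \ell_{\rm I}(\hat\pi_{t_j})\le V_j+U.$$

If $V_j\le W_j/2$, the first inequality gives $V_j\le U$. Hence, on $\{\tau^{\rm I}<\infty\}$,

$$\ell_{\rm I}(\hat\pi_{\tau^{\rm I}})\le2U+\sum_jW_j\mathbf 1\{V_j>W_j/2\}.$$

Condition on $\mathcal F_{u_j}$ and $\tilde\pi_j$, which fixes $W_j$. By Lemma 3, $V_j$ has mean at most $W_j/4$. Its variance is at most $\alpha_jW_j/32$, because $p(x)^2q_j^{\rm I}(x)\le\alpha_jp(x)/32$. When $W_j>0$, Chebyshev's inequality bounds the conditional probability of $V_j>W_j/2$ by $\alpha_j/(2W_j)$. The expected loss is thus at most $\alpha/2+\sum_j\alpha_j/2=\alpha$.

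**Measure $\mathcal P_{\rm II}$.** With probability at least $1-\alpha/2$, no regret bound ever fails. On this event, the second condition in (5) cannot cause an error.

For look $j$, put $R_x=p(x)\Delta(x,\tilde\pi_j(x))$ and $R=\sum_xR_x$. Let $V$ be the sum of $R_x$ over the verified contexts. Suppose that no bound fails and that the first condition in (5) holds. Then both $R$ and the regret of $\hat\pi_{t_j}$ are at most $V+\delta/2$. An error therefore forces $V>\delta/2$, and hence $V>\max\{R,\delta\}/2$. In particular, $R>0$.

Define $g_x=R_x/\max\{R,\delta\}$ and $\beta=\alpha_j/4$. Then $\sum_xg_x\le1$. If no bound fails,

$$q_j^{\rm II}(x)\le\bar q_x:=\tfrac14\beta^{\min\{1,4g_x\}}.$$

Let $I_x$ indicate that $x$ passes at level $\bar q_x$. The error just described implies $\sum_xg_xI_x>1/2$.

Condition on $\mathcal F_{u_j}$ and $\tilde\pi_j$, which fixes the $g_x$, and apply Lemma 3. At most four contexts have $g_x\ge1/4$, so the probability that any of them passes is at most $\beta$. For each other context, with $z=4\log(1/\beta)$,

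$$\mathbb Ee^{zg_xI_x}\le1+\tfrac14(1-e^{-zg_x})\le e^{zg_x/4}.$$

Their total contribution exceeds $1/2$ with probability at most $e^{-z/2+z/4}=\beta$. The overall error probability is at most $\alpha/2+\sum_j\alpha_j/2=\alpha$. ∎

### A.3 Proof of Theorem 2

Condition on $\mathcal F_{u_j}$. The block predictions are jointly Gaussian and independent of the residual variances. For two different actions, their studentized errors are independent Student variables.

Fix a suboptimal policy $\pi$ that is selected with positive probability. Up to a null set, $\{\tilde\pi_j=\pi\}$ is the event that the standardized difference between $\pi(x)$ and $a$ is positive for all $x$ and all $a\ne\pi(x)$. At least one of these differences has negative mean.

Apply Lemma 2 to the whole family of differences, with the thresholds from the proof of Lemma 3. Given $\tilde\pi_j=\pi$, all contexts pass with probability at most $\alpha_j$. Average over $\pi$ and sum over $j$. ∎

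### A.4 Properties of the Exponent

From now on, $c$ and $C$ denote positive constants that do not vary along the sequence of problems. They may change from line to line.

Minimizing a Gaussian divergence over its second variance gives the value $v_c+(\mu_c-\mu'_c)^2$ for that variance. Hence $D_x(Q)$ is the least $\lambda$-weighted divergence from $Q$ to an instance in which $a^*$ is not the unique best action (Jourdan et al. 2023).

Also, $D_x(Q)=0$ exactly when $\mu_a\ge\mu_{a^*}$ for some $a\ne a^*$. Minimizing $K_x$ over this set leaves the variances unchanged and gives

$$e_x(0)=\min_{a\ne a^*}\frac{\Delta(x,a)^2}{2\big(\sigma^2(x,a)/\lambda(x,a)+\sigma^2(x,a^*)/\lambda(x,a^*)\big)}.\tag{7}$$

Assumptions 2 and 3 and the inequality $\log(1+z)\le z$ give $c\le D_x^*\le e_x(0)\le C$.

**LEMMA 4.** *The function $e_x$ is nonincreasing and vanishes on $[D_x^*,\infty)$. For $\beta,\zeta\ge0$,*

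$$e_x(\beta)\ge c\,(D_x^*-\beta)_+^2,\qquad e_x(\beta)\le e_x(\beta+\zeta)+C\sqrt\zeta.$$

*Proof.* The first sentence follows from the definition. Translate the means so that $y(x,a^*)=0$. All minimizers satisfy $K_x(Q)\le e_x(0)\le C$. They therefore lie in a fixed compact box on which variances are bounded away from zero. On this box, $K_x$ and $D_x$ are uniformly Lipschitz, and $K_x(Q)\ge c\|Q-\nu_x\|^2$. Thus $D_x^*-D_x(Q)\le C\sqrt{K_x(Q)}$, which proves the first inequality.

For the second, let $Q$ attain $e_x(\beta+\zeta)$. We may assume $D_x(Q)>0$. Let $a$ attain the minimum in $D_x(Q)$, and put $g=\mu_{a^*}-\mu_a>0$. The two optimal deviations $|\mu_c-\mu'_c|$ sum to $g$.

Raise $\mu_a$ by $u\le g$ and multiply both deviations by $1-u/g$. The logarithm in $D_x$ has derivative bounded below on the box, so this lowers $D_x$ by at least $cug\ge cu^2$. Taking $u=\min\{g,C\sqrt\zeta\}$ makes $D_x\le\beta$ and changes $K_x$ by $O(\sqrt\zeta)$. ∎

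It follows that $\Psi$ is continuous, nonincreasing and tends to zero. Whenever $b_x>0$ we have $\omega_x=1$, so $\Psi(n)\ge1$ for $n\le b_x/D_x^*$. Consequently,

$$b_x\le n^*D_x^*\quad\text{for all }x.\tag{8}$$

### A.5 Proof of Theorem 3

Fix $\epsilon\in(0,1)$ and a look with $s=s_j\ge(1+2\epsilon)n^*$. All $o(\cdot)$ terms below are uniform over contexts and over such looks.

Put $n_1=(1+\epsilon)n^*$. By (8) and Lemma 4, $e_x(b_x/s)\ge e_x(b_x/n_1)\ge c\epsilon^2$. Therefore

$$\Psi(s)\le e^{-c\epsilon^2(s-n_1)}\Psi(n_1)\le e^{-c\epsilon^3s}.\tag{9}$$

By Assumption 3, $t_j=(1+o(1))ms$. Both $n_j(x,a)$ and $N_{t_j}(x,a)$ equal $(1+o(1))\lambda(x,a)s$.

**Deviations of the block estimate.** For a Gaussian sample of size $n$, the divergence from the maximum likelihood estimate to the truth satisfies

$$2n\,{\rm KL}=\xi^2+X-n-n\log(X/n),$$

where $\xi$ is standard normal and $X\sim\chi^2_{n-1}$ is independent of it. For fixed $\rho\in(0,1)$, a gamma integral and Stirling's formula give

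$$\mathbb Ee^{\rho n{\rm KL}}=\Big(\frac n{2e}\Big)^{\rho n/2}(1-\rho)^{-(1-\rho)n/2}\,\frac{\Gamma\big(\frac{(1-\rho)n-1}2\big)}{\Gamma\big(\frac{n-1}2\big)}\longrightarrow\frac1{1-\rho}.$$

Let $\hat Q_x$ be the block maximum likelihood estimate. By independence and Markov's inequality, for each $\rho<1$ and all large $s$,

$$\mathbb P(K_x(\hat Q_x)\ge u)\le C_\rho e^{-\rho su}\quad\text{for all }u\ge0.\tag{10}$$

**Size of the boundaries.** In regimes A and B, the verification boundary is at most $b_x+o(s)$ for every $\delta$. This follows from $\log j=o(s)$ and $b_x=O(s)$.

In regime C, $n^*$ is of order $\log(1/\delta)$, so $\log(m/\alpha_j)=O(s)$. By (10), outside an event of probability at most $e^{-s}$, all $K_x(\hat Q_x)$ are bounded by a constant. The block variances and the differences of block means are then bounded, so

$$Z_{a,a'}(x,\eta)\ge cs\log\big(1+c(\eta-C)_+^2\big).$$

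Hence $r_j(x)\le C$ for all $x$. Since $\max_xp(x)/\delta\to0$, the verification boundary is $o(s)$. In regime C we restrict the next step to this event.

**Unverified contexts.** The block statistic of $a^*$ against each challenger is at least $(1-o(1))sD_x(\hat Q_x)$. If $x$ is not verified, then either $D_x(\hat Q_x)\le b_x/s+o(1)$ or $\hat\pi_{t_j}(x)\ne a^*$.

By Lemma 4 and (10), the first event has probability at most $\exp\{-se_x(b_x/s)+o(s)\}$. For the second, take a union over the challengers and the $O(s^2)$ possible pairs of counts. The Gaussian tail bound and (7) give $\exp\{-se_x(0)+o(s)\}$, and $e_x(0)\ge e_x(b_x/s)$.

Let $S=\sum_x\omega_x\mathbf 1\{x\text{ is not verified}\}$. We have shown that $\mathbb ES\le e^{o(s)}\Psi(s)$.

In regimes A and B, $S\le1/8$ implies the stopping condition. In regime C, the first sum in (5) is at most $C\delta S$, so a small constant bound on $S$ suffices. By (9) and Markov's inequality, look $j$ fails to meet the stopping condition with probability at most $e^{-c\epsilon^3s_j}$.

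Let $j_0$ be the first look with $s_j\ge(1+2\epsilon)n^*$. Then

$$\mathbb E\tau\le(1+o(1))\,m\Big(s_{j_0}+\sum_{j\ge j_0}s_{j+1}e^{-c\epsilon^3s_j}\Big).$$

The series tends to zero, and $s_{j+1}/s_j\to1$. Thus $\mathbb E\tau\le(1+2\epsilon+o(1))mn^*$. Let $\epsilon\to0$. ∎

### A.6 Proof of Theorem 4

Fix $\epsilon\in(0,1/2)$ and put $n=(1-\epsilon)n^*$. Truncate each stack at length $\lceil\lambda(x,a)n\rceil$. Let $A$ be the event that the rule stops without reading beyond these lengths. This event, and the policy reported on it, are functions of the truncated stacks and the external randomness.

By Assumption 3, $A$ eventually contains $\{\tau\le(1-2\epsilon)mn^*\}$. It therefore suffices to show that $\mathbb P(A)\le\alpha+o(1)$.

Choose a constant $\zeta>0$ so small that $\sqrt\zeta$ is a sufficiently small multiple of $\epsilon^3$. Define

$$H=\{x:b_x>\zeta n\},\qquad A'=A\cap\{\hat\pi_\tau=\pi^*\text{ on }H\}.$$

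The set $H$ is empty in regime C and in the second case of regime A. In the first case of regime A, a mistake in $H$ costs at least $\alpha e^{\zeta n}$. In regime B, any mistake is an error. Validity therefore gives

$$\mathbb P(A)\le\mathbb P(A')+\alpha+o(1).\tag{11}$$

**Step 1: changing one context.** Let $x\in H$, and let $Q$ satisfy $K_x(Q)\le e_x(0)$ and $D_x(Q)\le b_x/n-\zeta$. Take the instance that attains $D_x(Q)$ and raise the challenger's mean by $c\zeta$. This produces parameters $\nu'$ in a fixed compact box with two properties:

- The action $\pi^*(x)$ has regret at least $c\zeta$ under $\nu'$.
- The weighted divergence from $Q$ to $\nu'$ is at most $b_x/n-\zeta/2$.

Replace $\nu_x$ by $\nu'$ and leave the other contexts unchanged. The condition on $\delta$ makes reporting $\pi^*(x)$ an error for this instance. By validity, $A'$ has probability at most $e^{-b_x}$ under it.

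Use the same symbols for parameters and for the laws of the truncated stacks. The log-likelihood ratios have variance $O(n)$ under $Q$. Hence the event

$$\Big\{\frac{dQ}{d\nu_x}\le e^{nK_x(Q)+\zeta n},\quad\frac{dQ}{d\nu'}\le e^{b_x-\zeta n/4}\Big\}$$

has $Q$-probability $1-o(1)$, uniformly in $x$ and $Q$. Let $\bar Q$ be $Q$ conditioned on this event. Let $\mathbb P_x$ be the law in which the stacks of $x$ follow $\bar Q$ and everything else is unchanged. Then

$$\frac{d\bar Q}{d\nu_x}\le M_x:=2e^{nK_x(Q)+\zeta n},\qquad\mathbb P_x(A')\le2e^{-\zeta n/4}.\tag{12}$$

**Step 2: one context needs more time.** Suppose that $b_x\ge(1-\epsilon/2)n^*D_x^*$ for some $x$. Then $b_x/n\ge D_x^*+\zeta$, so Step 1 applies with $Q=\nu_x$. In this case $\mathbb P_x$ is within $o(1)$ of $\mathbb P$ in total variation. Equations (11) and (12) finish the proof.

Otherwise, put $n_2=(1-\epsilon/4)n^*$. Lemma 4 gives $e_x(b_x/n_2)\ge c\epsilon^2$ for every $x$. Since $e_x(b_x/n)\le e_x(b_x/n_2)$ and $\Psi(n_2)\ge1$,

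$$\Psi(n)\ge e^{c\epsilon^3n}.\tag{13}$$

Either $H$ or its complement contributes at least half of this sum.

**Step 3: $H$ contributes half.** For $x\in H$, apply Step 1 to the minimizer $Q$ defining $e_x(b_x/n-\zeta)$. By Lemma 4, $K_x(Q)\le e_x(b_x/n)+C\sqrt\zeta$. By (13) and the choice of $\zeta$,

$$\Sigma:=\sum_{x\in H}M_x^{-1}\longrightarrow\infty.$$

Consider the mixture $\bar{\mathbb P}=\sum_{x\in H}(M_x\Sigma)^{-1}\mathbb P_x$. Under $\mathbb P$, the densities $d\mathbb P_x/d\mathbb P$ are independent, have mean one and have variance at most $M_x$. The variance of $d\bar{\mathbb P}/d\mathbb P$ is therefore at most

$$\sum_{x\in H}(M_x\Sigma)^{-2}M_x=1/\Sigma.$$

By (12), $\mathbb P(A')\le2e^{-\zeta n/4}+\Sigma^{-1/2}\to0$, and (11) applies.

**Step 4: the complement of $H$ contributes half.** For $x\notin H$, Lemma 4 gives $e_x(0)\le e_x(b_x/n)+C\sqrt\zeta$. By (13), with a smaller $c$,

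$$\sum_x\omega_xe^{-ne_x(0)}\ge e^{c\epsilon^3n}.$$

For each $x$, let $a$ attain (7), and let $\mu$ be the common value of the two means at the corresponding minimizer. Let $F_x$ be the event that, throughout the truncated stacks, every running mean of $a$ exceeds $\mu$ and every running mean of $a^*$ is below $\mu$.

A finite sequence with positive sum has a cyclic shift whose partial sums are all positive. By exchangeability, the requirement on a stack of length $l$ has at least $1/l$ times the probability of the same requirement on its final mean. The Gaussian tail estimate then gives

$$\mathbb P(F_x)\ge e^{-ne_x(0)-o(n)}.$$

Let $S=\sum_x\omega_x\mathbf 1_{F_x}$. Its mean tends to infinity. The events $F_x$ are independent and $\omega_x\le1$, so its variance is at most its mean. Thus $S\to\infty$ in probability.

On $A\cap F_x$, the reported action in context $x$ is suboptimal. On $A$ this has the following consequences.

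- In regime A, $\ell_{\rm I}(\hat\pi_\tau)\ge\alpha S$.
- In regime B, $S\ge1$ implies an error.
- In regime C, the regret is at least $\delta S/B$.

In each regime, validity gives $\mathbb P(A)\le\alpha+o(1)$. ∎

### A.7 Proof of Proposition 1

**Our rules.** For identical contexts, (6) reads $n^*e(b/n^*)=\log(m\omega)$. Theorems 3 and 4 give the middle column. The inequality $h(1,\gamma)\ge\gamma/e(0)$ follows from $e\le e(0)$.

**The DZGD rules.** These rules compare the plug-in statistic

$$\min_{\mu_a\le\mu_{a'}-\eta}(U_a+U_{a'}),\qquad U_c=\frac{N_c(\bar Y_c-\mu_c)^2}{2S_c^2},$$

with a boundary $\Phi$. With their arbitrarily small truncation constant sent to zero, $\Phi$ is the maximum over $c\in\{a,a'\}$ of

$$\frac12\Big(\frac{N_c^2}{[z_c(N_c+1)-1]_+}-N_c\Big),\qquad z_c=\Big(\frac{q^2}{(N_a+1)(N_{a'}+1)}\Big)^{1/N_c},$$

where $q$ is the level in (1).

Put $b=\log(1/\alpha)$ for $\mathcal P_{\rm I}$ and $b=\log(m/\alpha)$ for $\mathcal P_{\rm II}$. Since $z_c\le e^{-2b/N_c}\le1$, we have $\Phi\ge\frac{N_c}2(e^{2b/N_c}-1)$. By concavity,

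$$\frac{N_c}2\log(1+2U_c/N_c)\ge b\min\{1,U_c/\Phi\}.$$

The maximum likelihood variance is at most $S_c^2$. Crossing their boundary therefore requires the exact log-GLR to be at least $b$.

First let $\delta=0$. Define $n^*$ by (6) with $\omega=1$ and this $b$, and use the notation of A.6. Since $b$ is of order $n^*$, the set $H$ contains every context when $\zeta$ is small. Take $Q$ from Step 2 or Step 3, and the associated $\nu'$ from Step 1. The action $a^*$ is weakly best under $Q$. Otherwise, moving the means slightly toward the truth would preserve $D(Q)=0$ and reduce $K(Q)$.

Write $L$ for the likelihood. With $Q$-probability tending to one, simultaneously for all counts between $2$ and the truncation lengths,

$$\log(\sup L/L_Q)\le\zeta n/8,\qquad\log(L_Q/L_{\nu'})\le b-\zeta n/4.\tag{14}$$

The first bound follows from the strong law, and the second from Kolmogorov's maximal inequality.

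On (14), the context cannot be certified at any of these counts. If $a^*$ leads, use $\nu'$ as the null instance in the GLR. If another action leads, use $Q$.

In the case of Step 2, the event (14) has true probability tending to one. In the case of Step 3, it has true probability at least $1/(2M_x)$, by (12). These events are independent across contexts and $\Sigma\to\infty$, so at least one occurs with probability tending to one. This proves the first three rows.

In the last row, stopping requires at least half of the contexts to be certified at slack $3\delta$, which tends to zero. Truncate at $n=(1-\epsilon)b/D^*$ and take $Q=\nu_x$. The null instances just used remain feasible at this slack. Each context satisfies (14) with probability tending to one, so more than half do with probability tending to one. Finally, $D^*\le e(0)$.

**Small gaps.** Scale the gaps by $\varepsilon\to0$. The minimization defining $e$ may be restricted to $K(Q)\le e(0)=O(\varepsilon^2)$, where means and variances are within $O(\varepsilon)$ of the truth.

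Use the norm $\|z\|^2=\sum_a\lambda_az_a^2/(2\sigma_a^2)$. Up to a factor $1+O(\varepsilon)$, $D(Q)$ is the squared distance from $\mu$ to the set where $a^*$ is not uniquely best. Also, $K(Q)\ge\|\mu-y\|^2$, with equality at the true variances. The distance from $y$ to that set is $\sqrt{e(0)}$. The triangle inequality, with equality along the shortest segment, gives

$$\frac{e(\beta e(0))}{e(0)}\longrightarrow(1-\sqrt\beta)_+^2.$$

By monotonicity, the solution of $s\,e(u/s)=v$ satisfies $e(0)h(u,v)\to(\sqrt u+\sqrt v)^2$. ∎
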